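# Gaussian Equivalence and Rate Reversal for the Denoised IPW-Lasso in Randomized Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

The denoised inverse probability weighting (IPW) Lasso estimates heterogeneous treatment effects after reducing the variance of the transformed outcomes. This paper asks whether variance is all that matters for its accuracy. For light-tailed outcomes with comparable variances, including binary outcomes, the answer is yes on every bounded design. The entire fitted vector can be coupled with that of a Lasso whose noise is Gaussian with the same unit-level variances. The difference is negligible relative to the prediction error once that error exceeds a threshold, which is sharp up to logarithms. No sparsity, eigenvalue, or distributional condition is imposed on the regression. Consequently, above a nearly parametric level, denoising changes the optimally tuned error by at most a logarithmic factor. With only two moments, this conclusion fails: perfect denoising can increase the error from $n^{-1}$ to almost $n^{-1/2}$, however the penalty is chosen.

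**Keywords**: Conditional Average Treatment Effect; Gaussian Approximation; Lasso; Variance Reduction

## 1 Introduction

Randomized experiments are often used to learn who responds to a treatment. When the assignment probabilities are known, IPW turns estimation of the conditional average treatment effect (CATE) into a regression with a very noisy response. Guan et al. (2025) subtract a function of the covariates from the outcome before weighting, and then apply the Lasso. Their denoised IPW (DIPW)-Lasso chooses this function to reduce variance, and they show that a smaller variance gives a smaller upper bound on the prediction error.

This paper asks whether variance determines the error itself. There are reasons for doubt. With a binary outcome, each transformed response takes at most four values, and denoising changes the shape of its distribution as well as its scale. The Lasso is nonlinear, and it selects among covariates that may be collinear or nonzero for only a few units. Moreover, an ordering of two upper bounds does not order the two errors.

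Our main result is a Gaussian approximation to the whole Lasso fit on an arbitrary bounded design. For coefficients of bounded $\ell_1$ norm and suitable tuning, it applies whenever the prediction error is much larger than $\log^9(np)/n$. It therefore covers every polynomial rate between the parametric and slow rates when $p$ is polynomial in $n$. In this range the error depends, to first order, only on the list of unit-level variances. A uniform proportional reduction of these variances cannot hurt, and an uneven one changes the tuned error by at most a logarithmic factor.

We also show that conditions beyond those of Guan et al. (2025) are needed. Under their assumptions, the IPW-Lasso can attain the parametric rate while the DIPW-Lasso, given the optimal denoiser, is almost as slow as its worst-case bound. Their bounds remain valid, but they do not imply that denoising improves accuracy.

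The approximation has limitations. It concerns in-sample prediction with a nonrandom penalty, and we have not optimized its logarithmic factors.

### 1.1 Related Literature

Chernozhukov, Chetverikov, and Kato (2013) approximate the maximum coordinate of the score on general designs. This calibrates the penalty and yields error bounds, but does not determine the fit. Couplings of the full score, such as those of Eldan, Mikulincer, and Zhai (2020), depend polynomially on its dimension. Universality theorems for the Lasso use designs with independent entries (Han and Shen 2023) or linear transformations of them (Mesforush and Parhi 2026). Chatterjee (2014) characterizes the error of constrained least squares on any design, with Gaussian noise. To our knowledge, no earlier result transfers the Lasso fit, or its exact first-order error, from Gaussian to discrete noise on an arbitrary bounded design.

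Our proof uses several earlier ideas. Lemma 1 follows the degrees-of-freedom arguments of Tibshirani and Taylor (2012), Bellec and Zhang (2021), and especially Chetverikov, Liao, and Chernozhukov (2021). Lemma 2 rounds a point by projecting a Gaussian vector, as in Rothvoss (2017). Lemma 3 applies Lindeberg's method to a smoothed maximum, as in Chatterjee (2005). It is related to Talagrand's (2014, chap. 5) constant-factor comparison of Gaussian and Bernoulli suprema under $\ell_\infty$ control, but we need a constant tending to one.

Dalalyan, Hebiri, and Lederer (2017) give a design on which the Lasso is slow for every penalty. Our example uses their mechanism and shows that additional noise can remove it. Al-Ghattas (2026) studies a different reversal, caused by tightening a constraint.

### 1.2 Plan of Paper

Section 2 defines the estimator and its Gaussian counterpart. Section 3 states the results, and Section 4 concludes. All proofs are in the Appendix.

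## 2 Methodology

### 2.1 Setup and Notation

We observe independent units with outcome $Y_i$, treatment $T_i\in\{0,1\}$, and covariates $X_i\in\mathbb R^p$, for $i=1,\dots,n$ and $n\ge2$. Treatment is randomized with known probability $\pi_i=\pi(X_i)$. Write $\mu_t(x)=E[Y_i(t)\mid X_i=x]$, and suppose that the CATE is $\mu_1(x)-\mu_0(x)=x^\top\beta$. Except in Section 3.3, we condition on the design matrix $X$.

Let $W_i=(T_i-\pi_i)/\{\pi_i(1-\pi_i)\}$. Any fixed denoiser $B$ gives the regression

$$
\{Y_i-B(X_i)\}W_i=X_i^\top\beta+e_i,\qquad E[e_i]=0 .
$$

With $B^*=(1-\pi)\mu_1+\pi\mu_0$, the variance of $e_i$ is

$$
v_i=\frac{\operatorname{Var}(Y_i(1)\mid X_i)}{\pi_i}+\frac{\operatorname{Var}(Y_i(0)\mid X_i)}{1-\pi_i}+\frac{\{B(X_i)-B^*(X_i)\}^2}{\pi_i(1-\pi_i)} .
$$

Thus $B^*$ minimizes every $v_i$, while $B=0$ gives ordinary IPW. For $\lambda>0$, the estimator and its prediction error are

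$$
\hat\beta\in\arg\min_b\ \frac1{2n}\|X\beta+e-Xb\|^2+\lambda\|b\|_1,\qquad
\mathcal E_B(\lambda)=\frac1n\|X\hat\beta-X\beta\|^2 .
$$

Here $\|\cdot\|$ is the Euclidean norm. The fit $X\hat\beta$ is unique. We write $\ell=\log(2np)$.

### 2.2 Gaussian Counterpart

Let $g$ have independent coordinates $g_i\sim N(0,v_i)$, and let $\hat\beta^G$ be the Lasso with $g$ in place of $e$. Define

$$
r_B(\lambda)=\frac1nE\|X\hat\beta^G-X\beta\|^2,\qquad r_B^*=\inf_{\lambda>0}r_B(\lambda).
$$

Given $X$ and $\beta$, these quantities depend on the outcomes and the denoiser only through $v_1,\dots,v_n$.

## 3 Theoretical Results

### 3.1 Gaussian Equivalence

We use two assumptions.

**Assumption 3.1.** $|X_{ij}|\le1$ for all $i$ and $j$.

**Assumption 3.2.** For some $\sigma>0$, $\chi\ge1$, and $M\ge\sqrt\chi\,\sigma$, every unit satisfies $\sigma^2\le v_i\le\chi\sigma^2$ and

$$
E|e_i|^m\le \tfrac12\, m!\,v_iM^{m-2},\qquad m=3,4,\dots \tag{1}
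$$

Condition (1) is Bernstein's condition. For binary outcomes, Assumption 3.2 holds with fixed constants if $B$ is bounded and $\pi,\mu_0,\mu_1$ are bounded away from zero and one. Below, $c$ and $C$ denote positive constants depending only on $\chi$.

**Theorem 3.1.** *Suppose that Assumptions 3.1 and 3.2 hold. Fix $\lambda>0$ and $\eta\in(0,1)$, and put $r=r_B(\lambda)$ and $L=\sigma+\|\beta\|_1+r/\lambda$. If*

$$
r\ \ge\ C\eta^{-26}\,\frac{M^2}{\sigma^2}\,\frac{L^2\ell^9}{n}, \tag{2}
$$

*then $e$ and $g$ can be coupled so that, with probability at least $1-\eta$,*

$$
\frac1n\|X\hat\beta-X\hat\beta^G\|^2\le\eta^2r .
$$

The Gaussian Poincaré inequality gives $\operatorname{Var}\|X\hat\beta^G-X\beta\|\le\chi\sigma^2$. Hence, for fixed $\sigma,\chi,M$,

$$
\frac{nr}{L^2\ell^9}\to\infty\quad\Longrightarrow\quad \frac{\mathcal E_B(\lambda)}{r_B(\lambda)}\to1\ \text{ in probability}. \tag{3}
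$$

When $r=O(\lambda\|\beta\|_1)$, as in the usual slow-rate bound, $L$ has the order of $\sigma+\|\beta\|_1$.

*Remark 3.1.* The threshold $L^2/n$ is sharp up to logarithms. Let the first $m$ rows of $X$ form an $m\times m$ Hadamard matrix, and let the other rows be zero. Take fair-coin outcomes and $\pi=B=1/2$, so that $\beta=0$ and $e_i=\pm1$. For $n\lambda=\sqrt m/10$, the optimality conditions put each fit within $\sqrt m/10$ of its noise vector on these rows. Thus $nr\asymp m\asymp L^2$. Since $E(|g_i|-1)^2>0.4$, under any coupling the two fits differ by at least $0.4\sqrt m$ with probability tending to one as $m\to\infty$.

*Remark 3.2.* The result extends to cross-fitting. Algorithm 2 of Guan et al. (2025) uses the denoiser $\hat\alpha_1+\hat\alpha_2\hat B$, where $\hat B$ is trained outside the unit's fold. Suppose that the number of folds is fixed and $\pi$ is bounded away from zero and one. Suppose also that, for bounded nonrandom $\alpha$ and $B_0$,

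$$
\|\hat\alpha-\alpha\|+\max_i|\hat B(X_i)-B_0(X_i)|=o_p(1/\ell).
$$

If $B=\alpha_1+\alpha_2B_0$ satisfies the conditions of (3), the cross-fitted fit is within $o_p(\sqrt{nr})$ of $X\hat\beta$. Therefore (3) applies to it as well.

### 3.2 Prediction Error after Tuning

For the best achievable error, the term $r/\lambda$ can be dropped from the condition.

**Theorem 3.2.** *Suppose that Assumptions 3.1 and 3.2 hold with fixed $\sigma,\chi,M$, and that*

$$
\frac{nr_B^*}{(1+\|\beta\|_1)^2\ell^9}\to\infty .
$$

*Then every nonrandom sequence $\lambda_n$ satisfies $\mathcal E_B(\lambda_n)\ge(1-o_p(1))r_B^*$, and some such sequence satisfies $\mathcal E_B(\lambda_n)=(1+o_p(1))r_B^*$.*

Comparing two denoisers thus reduces to a Gaussian calculation.

**Proposition 3.3.** *Let $B$ satisfy Assumption 3.2. Let $\tilde B$ have variances $\tilde v_i$ with $0<\underline q\le(\tilde v_i/v_i)^{1/2}\le\bar q$. Then*

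$$
\sqrt{r_{\tilde B}^*}\le\Big\{\max(1,\bar q)+C\sqrt{(\bar q-\underline q)\ell}\Big\}\sqrt{r_B^*+\sigma^2/n}.
$$

Consider binary outcomes as described after Assumption 3.2, with bounded $\|\beta\|_1$ and $p$ polynomial in $n$. Suppose that $r_0^*$ or $r_B^*$ exceeds $n^{-1+\delta}$ for a fixed $\delta>0$. Applying the proposition in both directions, and then Theorem 3.2, shows that the tuned IPW and DIPW errors are within a factor $O(\log n)$ of each other.

If denoising multiplies all standard deviations by a common $q\le1$, up to $o(1/\ell)$, the ratio of the DIPW error to the IPW error lies asymptotically in $[q^2,1]$. In this setting, denoising can hurt only by reducing variance unevenly.

### 3.3 Rate Reversal

We now return to random sampling and the assumptions of Guan et al. (2025), which require only a finite second moment. Let $\sigma_e^2$ and $\sigma_u^2$ be the unconditional error variances for $B=0$ and $B=B^*$.

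**Theorem 3.4.** *Fix $\gamma\in(0,1/2)$ and any desired ratio $\sigma_e^2/\sigma_u^2>1$. There is a sequence of i.i.d. experiments with this ratio, $\sigma_u=1$, $\pi=1/2$, and $p=\lfloor n^\gamma\rfloor+4$, with the following properties.*

1. *The covariates are bounded by one and have equal second moments and a nonsingular second-moment matrix. The vector $\beta$ has four nonzero entries and $\|\beta\|_1=1$.*
2. *The IPW-Lasso satisfies $\mathcal E_0(n^{-1/2})=O_p(n^{-1})$.*
3. *With probability tending to one, $\inf_{\lambda>0}\mathcal E_{B^*}(\lambda)\ge c\,n^{\gamma-1}$ for an absolute constant $c>0$. The same holds for Algorithms 1 and 2 of Guan et al. (2025) with $\hat B=B^*$.*

The lower bound holds for all penalties simultaneously, so it covers cross-validation. The range $\gamma<1/2$ cannot be extended beyond $1/2$, because the bound of Guan et al. (2025) is $O_p(\sqrt{\log p/n})$ when $\|\beta\|_1=1$.

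In the example, the denoised Lasso spreads its weight over many irrelevant covariates. Without denoising, a few large baseline outcomes draw that weight to the relevant covariates at little cost in prediction.

## 4 Conclusion

For light-tailed outcomes with comparable variances, the DIPW-Lasso behaves like its Gaussian counterpart on every bounded design, above a nearly parametric error level. This supports judging denoisers by their unit-level variances, even when outcomes are binary. A reduction in variance gives no guarantee of improvement under second moments alone. Extending the equivalence to cross-validated penalties and to out-of-sample error remains open.

## A Appendix

Write $\theta=X\beta$ and $\Lambda=n\lambda$. In Sections A.1–A.5 we rescale so that $\sigma=1$. For a noise vector $\xi$, let $\hat b$ be a Lasso solution for the response $\theta+\xi$, and put $d(\xi)=X\hat b-\theta$. The optimality condition is

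$$
X^\top\{\xi-d(\xi)\}\in\Lambda\,\partial\|\hat b\|_1. \tag{A.1}
$$

Monotonicity of the subdifferential gives

$$
\|d(\xi)-d(\tilde\xi)\|^2\le\langle\xi-\tilde\xi,\ d(\xi)-d(\tilde\xi)\rangle. \tag{A.2}
$$

Projections onto closed convex sets also satisfy (A.2). Any such map is 1-Lipschitz, and its Jacobian exists almost everywhere and has a nonnegative quadratic form. Its divergence is therefore at least the dimension of any subspace that the Jacobian fixes pointwise.

Let $b_0$ minimize $\frac12\|Xb-\theta\|^2+\Lambda\|b\|_1$. Let $Q(b)$ be this function minus its minimum, and put $x_b=X(b-b_0)$. The Lasso solves

$$
\Phi(\xi)=\max_b\{\langle\xi,x_b\rangle-Q(b)\}.
$$

Since $Q(b)-\|x_b\|^2/2$ is convex, a maximizer $b_*$ over any convex set satisfies, for $b$ in that set,

$$
\langle\xi,x_b\rangle-Q(b)\le\langle\xi,x_{b_*}\rangle-Q(b_*)-\tfrac12\|x_b-x_{b_*}\|^2. \tag{A.3}
$$

In particular, $Q(b)\ge\|x_b\|^2/2$. Comparing $b_0$ with $\beta$ also gives $\|b\|_1\le\|\beta\|_1+Q(b)/\Lambda$.

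### A.1 Three Lemmas

**Lemma 1.** *Let $t^2=E\|d(g)\|^2$. There is $\epsilon=c/\ell\le1$ such that, for $1\le a\le1+\epsilon$,*

$$
E\langle g,d(ag)\rangle\le C\ell(t^2+1).
$$

*Proof.* Put $m=E\langle g,d(ag)\rangle$ and $R=E\|d(ag)\|^2$. By (A.1), an extreme point of the solution set has linearly independent active columns. Let $S$ be the first support of such a solution in a fixed ordering. A small change of the response within the span of these columns changes the fit by the same vector. Stein's identity and $v_i\ge1$ therefore give $m\ge E|S|\ge0$.

Let $P_J$ project onto the span of the columns in $J$. For fixed $J$, we have $E\exp\{\|P_Jg\|^2/(4\chi)\}\le2^{|J|/2}$. Moreover, $\sum_J2^{|J|/2}(2p)^{-|J|}\le\exp(1)$. Jensen's inequality then gives, for any random set $J$,

$$
E\|P_Jg\|^2\le4\chi(1+\ell E|J|).
$$

Take an independent copy $(\tilde d,\tilde S)$ of $(d(ag),S)$. Then $m=E\langle P_{S\cup\tilde S}\,g,\ d(ag)-\tilde d\rangle$, so $m^2\le8\chi R(1+2\ell m)$. Hence $m\le C_1\ell(R+1)$ for some $C_1\ge1$.

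By (A.2) and $E\langle g,d(g)\rangle\ge0$, we also have $R\le2t^2+2(a-1)m$. The claim follows with $\epsilon=1/(4C_1\ell)$. ∎

The next lemma replaces a candidate by a sparse one with exactly the same inner product with the noise.

**Lemma 2.** *Suppose that $u\ge\max\{1,E\Phi(g)\}$ and $0<\rho\le\sqrt u$. For every $\xi\in\mathbb R^n$ and every $b$ with $Q(b)\le u$, there is $\tilde b$ with at most $147u^2/\rho^2$ nonzero entries such that*

$$
\|x_{\tilde b}-x_b\|\le\rho,\qquad Q(\tilde b)\le Q(b)+\rho^2/2,\qquad\langle\xi,x_{\tilde b}\rangle=\langle\xi,x_b\rangle .
$$

*Proof.* Let $\mathcal P$ consist of the vectors $\tilde b$ with $\operatorname{sign}\tilde b_j\in\{0,\operatorname{sign}b_j\}$ for all $j$ and

$$
\|\tilde b\|_1=\|b\|_1,\qquad\langle\xi,X(\tilde b-b)\rangle=0,\qquad\langle Xb-\theta,X(\tilde b-b)\rangle=0 .
$$

Given the signs, these are three linear equations, so $\mathcal P$ is a polytope. On it, $Q(\tilde b)=Q(b)+\|X(\tilde b-b)\|^2/2$. Define

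$$
\mathcal F=X(\mathcal P-b),\qquad\Psi(z)=\max_{x\in\mathcal F}\{\langle z,x\rangle-\|x\|^2/2\}.
$$

Then $\Psi(z)\le\Phi(z)+Q(b)-\langle z,x_b\rangle$. For $z\sim N(0,I_n)$, Jensen's inequality gives $E\Phi(z)\le E\Phi(g)$, and so $E\Psi(z)\le2u$. Put $s=\rho^2/(12u)$. Convexity and $\Psi(0)=0$ give $E\Psi(sz)\le2su$.

Let $\Pi$ be the projection onto $\mathcal F$, and let $x=\Pi(sz)$, which attains $\Psi(sz)$. Since $0\in\mathcal F$, we have $\|x\|^2\le\langle sz,x\rangle\le2\Psi(sz)$. With Stein's identity, this yields

$$
E\|x\|^2\le\rho^2/3,\qquad E(\operatorname{div}\Pi)(sz)=s^{-2}E\langle sz,x\rangle\le48u^2/\rho^2 .
$$

By Markov's inequality, we can fix $z$ such that $\Pi$ is differentiable at $sz$, $\|x\|\le\rho$, and the divergence is at most $144u^2/\rho^2$.

Let $\tilde b$ be an extreme point of $\{\tilde b\in\mathcal P:X(\tilde b-b)=x\}$, with support $S$. The vectors $h$ supported on $S$ that preserve the three equations form a space of dimension at least $|S|-3$. By extremality, $X$ is injective on this space. For small such $h$, both points $x\pm Xh$ lie in $\mathcal F$. Hence $Xh$ is orthogonal to $sz-x$, and $\Pi(sz+Xh)=x+Xh$. The divergence is therefore at least $|S|-3$. Since $u^2/\rho^2\ge1$, the result follows. ∎

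**Lemma 3.** *Suppose that Assumption 3.1 holds. Let $\mathcal S$ be a nonempty compact set of vectors $b$ with at most $k\ge1$ nonzero entries and $\|b\|_1\le D$. For continuous $\phi$, put*

$$
H(\xi)=\max_{b\in\mathcal S}\{\langle\xi,Xb\rangle+\phi(b)\}.
$$

*Let $\xi$ and $\tilde\xi$ each have independent centered coordinates satisfying (1), with the same variances $v_i$. Then, for $0<\omega\le1/8$,*

$$
EH(\xi)\le EH\big((1+2\omega)\tilde\xi\big)+CMD\sqrt k\,\ell^{3/2}/\omega .
$$

*Proof.* We may assume that $k\le p$ is an integer. By monotone convergence, we may also assume that $\mathcal S$ is finite. Keeping the largest value of $\phi$ for each $Xb$, we take these points to be distinct.

*Covering.* For $j\ge0$, the set $X\mathcal S$ is covered by at most $\exp(h_j)$ sets of $\ell_\infty$-diameter at most $D2^{-j}$, where

$$
h_j=C\min\{4^j\ell^2,\ k(\ell+j)\}.
$$

The first bound is Maurey's sampling argument. Each $Xb$ is the mean of a random vector equal to zero or to $\pm D$ times a column. By Hoeffding's inequality, some average of $m=\lceil C4^j\ell\rceil$ copies is within $D2^{-j-1}$ of $Xb$ in every coordinate. There are at most $(2p+1)^m$ such averages. For the second bound, choose a support and an $\ell_1$-net of radius $D2^{-j-1}$ on it. This uses at most $p^k(1+2^{j+2})^k$ points.

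Successive refinement gives a finite tree of partitions ending in singletons. A cell at depth $j$ has diameter at most $\delta_j=2D2^{-j}$ and at most $\exp(h_j)$ children. Put $\Gamma=\sum_{j\ge0}\sqrt{\delta_jh_j}$. Splitting this sum at the first $j$ with $4^j\ge k/\ell$ gives

$$
\Gamma^2\le CD\sqrt k\,\ell^{3/2}.
$$

*Smoothing.* Set $\nu_j=3M\Gamma\sqrt{\delta_j/h_j}/\omega$. At a leaf $I=\{Xb\}$, define $F_I(\xi)=\langle\xi,Xb\rangle+\phi(b)$. At any other cell $I$ of depth $j$, with children $J$, define

$$
F_I=\nu_j\log\sum_J\exp(F_J/\nu_j).
$$

The function $F$ at the root satisfies $0\le F-H\le\sum_j\nu_jh_j=3M\Gamma^2/\omega$.

Let primes denote derivatives in one coordinate $i$. Let $\mathbb E$ average over children with weights proportional to $\exp(F_J/\nu_j)$, and put $\Delta=F_J'-F_I'$. Then

$$
F_I'=\mathbb EF_J',\qquad F_I''=\mathbb EF_J''+\frac{\mathbb E\Delta^2}{\nu_j},\qquad
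F_I'''=\mathbb EF_J'''+\frac{3\mathbb E[\Delta F_J'']}{\nu_j}+\frac{\mathbb E\Delta^3}{\nu_j^2}.
$$

Both $F_I'$ and $F_J'$ are averages of $i$th coordinates of points in $I$, so $|\Delta|\le\delta_j$. Induction from the leaves gives $F''\ge0$ and

$$
|F'''|\le\Big(\sum_j3\delta_j/\nu_j\Big)F''=\frac\omega M F''.
$$

*Replacement.* Hold the other coordinates fixed. The last inequality implies

$$
F''(0)(1-\omega|s|/M)\le F''(s)\le F''(0)\exp(\omega|s|/M).
$$

Put $\kappa=1+2\omega$. Integrating twice and using (1), we obtain

$$
EF(\xi_i)-F(0)\le\frac{v_iF''(0)}{2(1-\omega)},\qquad
EF(\kappa\tilde\xi_i)-F(0)\ge\frac{v_iF''(0)}2\,\kappa^2(1-\kappa\omega).
$$

For $\omega\le1/8$, we have $\kappa^2(1-\kappa\omega)(1-\omega)\ge(1+4\omega)(1-9\omega/4)\ge1$. Taking $\xi$ and $\tilde\xi$ independent and replacing one coordinate at a time gives $EF(\xi)\le EF(\kappa\tilde\xi)$. The bound on $F-H$ completes the proof. ∎

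### A.2 Proof of Theorem 3.1

Put $t^2=nr$, which is at least one by (2). Define

$$
A=C_2/\eta,\qquad u=A\ell t^2,\qquad\rho=c_2\eta^2t,
$$

with $C_2$ large and $c_2$ small. The constants $C$ below do not depend on these choices. By Lemma 1, $E\Phi(g)\le E\langle g,d(g)\rangle\le u$.

For a $\rho$-Lipschitz function $\varphi$ on $\mathbb R^n$, let

$$
\Phi_u^\varphi(\xi)=\max_{Q(b)\le u}\{\langle\xi,x_b\rangle-Q(b)+\varphi(x_b)\}.
$$

When $\varphi=0$, write $\Phi_u$ for the value, $\hat b_u$ for a maximizer, and $\hat x_u=x_{\hat b_u}$.

*Step 1: Comparing values.* We claim that, for $1\le a\le2$,

$$
|E\Phi_u^\varphi(ae)-E\Phi_u^\varphi(ag)|\le C\rho^2. \tag{A.4}
$$

Let $u_\pm=u\pm\rho^2/2$, $\omega=\rho^2/(8u)$, and $\kappa=1+2\omega$. Lemma 2 lets us restrict a maximum to vectors with at most $k=147u^2/\rho^2$ nonzero entries. This relaxes the constraint by $\rho^2/2$ and loses at most $3\rho^2/2$ in value. All these vectors have $\ell_1$ norm at most $D=2A\ell L$.

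Apply Lemma 3, with parameter $2M$, to the pairs $(ae,ag)$ and $(ag/\kappa,ae/\kappa)$. The Gaussian coordinates satisfy (1) because $v_i\le M^2$, and the shift by $Xb_0$ does not affect expectations. The remainder is at most

$$
CMLA^3\ell^{9/2}t^4/\rho^3 .
$$

This is at most $\rho^2$ when the constant in (2) is large enough in terms of $C_2$ and $c_2$. Therefore

$$
E\Phi_{u_-}^\varphi(ag/\kappa)-3\rho^2\le E\Phi_u^\varphi(ae)\le E\Phi_{u_+}^\varphi(\kappa ag)+3\rho^2 .
$$

The value $E\Phi_u^\varphi(ag)$ also lies between these bounds, since it is nondecreasing in $u$ and is convex and even in $a$.

It remains to compare the two bounds. Put $\vartheta=u_-/u_+$. If $Q(b)\le u_+$, then $\tilde b=b_0+\vartheta(b-b_0)$ has $x_{\tilde b}=\vartheta x_b$ and $Q(\tilde b)\le\vartheta Q(b)\le u_-$. Using $\langle g,x_b\rangle\le\Phi(g)+u_+$ and $\|x_b\|^2\le2u_+$, we find

$$
\Phi_{u_+}^\varphi(\kappa ag)-\Phi_{u_-}^\varphi(ag/\kappa)\le a(\kappa-\vartheta/\kappa)\{\Phi(g)+u_+\}+\rho(1-\vartheta)\sqrt{2u_+}.
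$$

Both $\kappa-1$ and $1-\vartheta$ are at most $\rho^2/u$. The right side thus has expectation at most $C\rho^2$, proving (A.4).

*Step 2: Coupling the constrained fits.* By (A.3) and the Lipschitz property,

$$
\varphi(\hat x_u(\xi))\le\Phi_u^\varphi(\xi)-\Phi_u(\xi)\le\varphi(\hat x_u(\xi))+\rho^2/2 .
$$

Thus (A.4) gives $|E\varphi(\hat x_u(e))-E\varphi(\hat x_u(g))|\le C\rho^2$ for every $\rho$-Lipschitz $\varphi$. Kantorovich–Rubinstein duality provides a coupling with

$$
E\|\hat x_u(e)-\hat x_u(g)\|\le C\rho .
$$

Extend it to $(e,g)$ by sampling each noise vector conditionally on its constrained fit. For small $c_2$, Markov's inequality bounds the probability of a distance above $\eta t$ by $\eta/2$.

*Step 3: Removing the constraint.* Take $\epsilon$ from Lemma 1. Since $\Phi_u\ge0$,

$$
\epsilon Q(\hat b_u(\xi))\le\epsilon\langle\xi,\hat x_u(\xi)\rangle\le\Phi_u((1+\epsilon)\xi)-\Phi_u(\xi). \tag{A.5}
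$$

For $\xi=g$, the right side is at most $\epsilon\langle g,\hat x_u((1+\epsilon)g)\rangle$. Removing the constraint cannot decrease this inner product. Indeed, either the fit is unchanged, or the unconstrained maximizer has a larger $Q$ and at least as large an objective value.

By Lemma 1, the right side of (A.5) therefore has expectation at most $Ct^2$ for $\xi=g$. By (A.4), the same holds for $\xi=e$. In both cases,

$$
P\{Q(\hat b_u)\ge u\}\le C\ell t^2/u=C/A\le\eta/4 .
$$

When $Q(\hat b_u)<u$, concavity makes $\hat b_u$ an unconstrained maximizer. Together with Step 2, this proves the theorem. ∎

### A.3 Proof of Remark 3.2

Fix $\eta$ and use the notation of Section A.2. The cross-fitted noise is $e+h$, where

$$
-h_i=W_i\big[(\hat\alpha_1-\alpha_1)+(\hat\alpha_2-\alpha_2)B_0(X_i)+\hat\alpha_2\{\hat B(X_i)-B_0(X_i)\}\big].
$$

Split the last term by folds. Then $h$ is a fixed number of terms, each an $o_p(1/\ell)$ multiple of a vector $w$. The entries of each $w$ are independent, centered, and bounded by one, conditionally on the training folds where necessary.

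Such a vector is dominated in convex order by independent signs, and hence by $Cg$. Since $x_{b_0}=0$,

$$
E\max_{Q(b)\le u}|\langle w,x_b\rangle|\le C\{E\Phi(g)+u\}\le Cu .
$$

Thus $\Delta=\max_{Q(b)\le u}|\langle h,x_b\rangle|=o_p(t^2)$. By (A.3), $\|\hat x_u(e+h)-\hat x_u(e)\|^2\le4\Delta$. Replacing $e$ by $e+h$ changes the right side of (A.5) by at most $3\Delta$. The constraint therefore binds with probability at most $C/A+o(1)$. Since $\eta$ is arbitrary, the claim follows. ∎

### A.4 Proof of Theorem 3.2

Let $d$ and $\tilde d=X\tilde b-\theta$ be the errors for the same noise $\xi$ at penalties $\Lambda\le\tilde\Lambda$. By (A.1),

$$
\langle\xi-\tilde d,\tilde d\rangle\ge\tilde\Lambda(\|\tilde b\|_1-\|\beta\|_1),\qquad
\langle\xi-d,\tilde d\rangle\le\tilde\Lambda(\|\tilde b\|_1+\|\beta\|_1).
$$

Subtracting and using $2\langle d,\tilde d\rangle\le\|d\|^2+\|\tilde d\|^2$ gives

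$$
\|\tilde d\|^2\le\|d\|^2+4\tilde\Lambda\|\beta\|_1. \tag{A.6}
$$

Fix $\delta\in(0,1/4)$. Given $\lambda$, let $\tilde\lambda$ be the smallest value at least $\lambda$ with $\tilde\lambda\|\beta\|_1\ge\delta r_B(\tilde\lambda)$. It exists because $r_B$ is continuous and bounded, and $r_B^*>0$ implies $\beta\ne0$. At $\tilde\lambda$ we have $L\le1+(1+1/\delta)\|\beta\|_1$, so (3) applies.

Either $\tilde\lambda=\lambda$, or its defining inequality is an equality. In both cases, using (A.6),

$$
\mathcal E_B(\lambda)\ge\mathcal E_B(\tilde\lambda)-4\delta r_B(\tilde\lambda)\ge(1-4\delta-o_p(1))r_B^* .
$$

Since $\delta$ is arbitrary, this proves the lower bound.

Now choose $\lambda$ with $r_B(\lambda)\le(1+\delta)r_B^*$. Applying (A.6) to Gaussian noise gives $r_B(\tilde\lambda)\le(1+\delta)r_B^*/(1-4\delta)$. Letting $\delta$ decrease sufficiently slowly with $n$ proves attainment. ∎

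### A.5 Proof of Proposition 3.3

Write $\bar qg=\tilde g+h$, where $\tilde g$ and $h$ are independent centered Gaussian vectors with diagonal covariances $\tilde v_i$ and $\bar q^2v_i-\tilde v_i$. Let $d$ be the error for $(g,\Lambda)$ and $\tilde d$ the error for $(\tilde g,\bar q\Lambda)$. Monotonicity in (A.1) gives

$$
\langle\tilde d-\bar qd,\ \tilde d-d\rangle\le\langle h,d-\tilde d\rangle .
$$

We have $E\langle h,\tilde d\rangle=0$. Moreover, $E[h_i\mid g]$ is $g_i$ times a number in $[0,2(\bar q-\underline q)]$, and $E[g_id_i]\ge0$ by Stein's identity. Put $R=E\|d\|^2$ and $\tilde R=E\|\tilde d\|^2$. The Cauchy–Schwarz inequality and Lemma 1 yield

$$
\big(\sqrt{\tilde R}-\sqrt R\big)\big(\sqrt{\tilde R}-\bar q\sqrt R\big)\le2(\bar q-\underline q)E\langle g,d\rangle\le C(\bar q-\underline q)\ell(R+1).
$$

Solving for $\sqrt{\tilde R}$ and taking the infimum over $\Lambda$ completes the proof. ∎

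### A.6 Proof of Theorem 3.4

*Construction.* Fix $\alpha\in(\gamma,1/2)$ and let $k=\lfloor n^\gamma\rfloor$. For each unit, draw independently $G$ uniform on $\{0,\dots,4\}$, $U$ uniform on $(0,1)$, and fair signs $s_1,\dots,s_k$. Define

$$
f=1\{G=0\},\quad f_1=1\{G=1\},\quad f_2=1\{G=2\},
$$

$$
a=\frac{1\{G=3\}}{1+nU},\qquad a_j=\frac{k s_j}{\sqrt n}1\{G=4\}.
$$

The covariates are

$$
f+a_j\ \ (j\le k),\qquad f+a\pm\zeta f_1,\qquad f-a\pm\zeta f_2,
$$

where $\zeta^2=k^2/n-1/(n+1)$. They are bounded by one and linearly independent. Their second moments are equal because $E(1+nU)^{-2}=1/(n+1)$. Give each of the last four the coefficient $1/4$, so that the CATE is $f$.

For $h>0$ and an independent $\varepsilon\sim N(0,1/4)$, set

$$
Y=B^*+(T-\tfrac12)f+\varepsilon,\qquad B^*=h\,1\{G=3\}U^{-\alpha}.
$$

The function $B^*$ is determined by $a$, and hence by the covariates. We have $YW=f+z+WB^*$, where $z=W\varepsilon$ is standard normal and independent of $W$ and the covariates. Thus $\sigma_u^2=1$ and $\sigma_e^2=1+4h^2/\{5(1-2\alpha)\}$, which can take any value above one.

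From now on, these symbols denote sample vectors. The vectors $f,f_1,f_2,a$ and the block $(a_j)_{j\le k}$ have disjoint supports. Also, $\|f\|^2/n\to1/5$ in probability and $\|a\|=O_p(1)$. For a solution $\hat b$ with error $d$, put $m=\sum_{j\le p}\hat b_j$. Then

$$
m\le\|\hat b\|_1,\qquad|m-1|\le\|d\|/\|f\|. \tag{A.7}
$$

*The IPW-Lasso.* Let $e=z+WB^*$ and $\nu=|\langle a,e\rangle|$. We first show that, with probability tending to one,

$$
\max_j|\langle a_j,e\rangle|\le2k\sqrt{\log n}\le\nu\le\sqrt n. \tag{A.8}
$$

The first inequality is a Gaussian union bound, since $\langle a_j,e\rangle=\langle a_j,z\rangle$ and $\|a_j\|\le k$. The last follows from $E\nu^2=O(n^{2\alpha})$.

For the middle inequality, let $N$ count the units with $G=3$ and $U\le(\log n)/n$. Then $N\to\infty$ in probability. Through $WB^*$, each contributes to $\langle a,e\rangle$ an independent sign with coefficient at least

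$$
2h(n/\log n)^\alpha/(1+\log n),
$$

which eventually exceeds $2k\sqrt{\log n}$. By Erdős (1945), a sum of $N$ independent signs with coefficients at least $x$ lies in a given open interval of length $2x$ with probability at most $N^{-1/2}$. Conditioning on $z$, the covariates, and the remaining signs proves (A.8).

Take $\Lambda=\sqrt n$, and choose $a_*\in\{a,-a\}$ with $\langle a_*,e\rangle=\nu$. The vector $f+a_*$ is the average of two columns, so (A.1) gives

$$
\langle e-d,\ d-a_*\rangle\ge\Lambda(\|\hat b\|_1-1).
$$

Let $P$ project onto the span of $f,f_1,f_2$. On (A.8), $\langle e,d\rangle\le\|Pz\|\|d\|+\nu\|\hat b\|_1$. Therefore

$$
\|d\|^2\le(\|a\|+\|Pz\|)\|d\|+(\Lambda-\nu)(1-\|\hat b\|_1).
$$

By (A.7), $\|d\|\le\|a\|+\|Pz\|+\sqrt n/\|f\|=O_p(1)$. This proves part 2.

*The denoised Lasso.* Let $\Sigma_{ij}=5\langle a_i,a_j\rangle/k^2$. Then $E\|\Sigma-I_k\|_F^2\le5k^2/n\to0$. The vector $(\sqrt5\langle a_j,z\rangle/k)_{j\le k}$ can therefore be coupled within $o_p(1)$ of a standard normal vector in Euclidean norm. With probability tending to one, at least $k/10$ indices have $\langle a_j,z\rangle\ge k/3$.

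Let $\bar a$ be the average of the corresponding $a_j$, and let $\tilde P$ project onto the span of $f_1,f_2,a_1,\dots,a_k$. With probability tending to one,

$$
\langle\bar a,z\rangle\ge k/3,\quad\|\bar a\|\le2\sqrt k,\quad\|\tilde Pz\|\le2\sqrt k,\quad|\langle a,z\rangle|\le k/20,\quad\|f\|\ge\sqrt k .
$$

On this event, suppose that some penalty gives $\|d\|\le\sqrt k/100$. Then $m\ge1/2$ by (A.7), and the residual $w=z-d$ satisfies $\langle w,\bar a\rangle\ge0.3k$.

Both $f$ and $f+\bar a$ are convex combinations of columns. Hence (A.1) gives $|\langle w,f\rangle|\le\Lambda$ and $\langle w,f\rangle+0.3k\le\Lambda$. These imply

$$
\Lambda-\max\{\langle w,f\rangle,0\}\ge0.15k .
$$

Let $d_\perp=X\hat b-mf$, the component of $d$ orthogonal to $f$. Since $\langle w,d_\perp\rangle\le\langle z,d_\perp\rangle$, (A.1) also gives

$$
\Lambda\|\hat b\|_1=m\langle w,f\rangle+\langle w,d_\perp\rangle
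\le\|\hat b\|_1\max\{\langle w,f\rangle,0\}+2\sqrt k\,\|d\|+\frac k{20}\|\hat b\|_1 .
$$

Thus $0.1k\|\hat b\|_1\le k/50$, contradicting $\|\hat b\|_1\ge1/2$. We conclude that $\|d\|>\sqrt k/100$ for all penalties simultaneously.

*Estimated denoising coefficients.* Let $P_Z$ project onto the span of $W$ and $WB^*$. Algorithm 2 uses the response $(I-P_Z)(f+z)$. Multiplying each coordinate by $W_i/2$ turns $P_Z$ into a projection of rank at most two that depends only on $X$. It turns $f+z$ into a vector with conditionally independent centered entries of variance at most two. Hence $E\|P_Z(f+z)\|^2\le4$. By (A.2), the fit changes by $O_p(1)$, uniformly in the penalty.

Algorithm 1 fits the two coefficients jointly with $\beta$. If its error is $d_1$, its fit is the Lasso fit for the response $f+z-P_Z(z-d_1)$. By (A.2), $\sqrt k/100<2\|d_1\|+\|P_Zz\|$, and $\|P_Zz\|=O_p(1)$. This proves part 3 for both algorithms. ∎
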